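\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of universal moment matching\\ for normal distributions in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu showed that matching the first two moments of a normal sample never increases the asymptotic Monte Carlo variance, the dimension and the integrand being fixed. We study how far such a guarantee extends when the dimension $n$ tends to infinity and at most $(\rho+o(1))n$ samples are used. We allow every equal-weight scheme that matches moments exactly, and we measure the largest ratio, over all square integrable integrands, of its mean squared error to that of plain Monte Carlo. For two moments we construct schemes whose ratio tends to $1$, already for $\rho=1$. For three moments this is impossible. The best limiting ratio is at least $\rho/(\rho-1)$, and it is $1+1/\rho+o(1/\rho)$ for large $\rho$. At $\rho=2$, $16/5$ and $50/11$ it equals exactly $2$, $208/125$ and $1850/1331$. The optimal schemes are built from an antithetic pair, the Clebsch graph and the Higman--Sims graph. The last two values rest on a sharp, dimension-free inequality for spherical $3$-designs.
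\end{abstract}

\section{Introduction}

Moment matching adjusts a Monte Carlo sample so that some of its empirical moments take their known values. It was proposed in \cite{Bar95} and is a standard tool in derivatives pricing \cite{Gla04}. In scenario generation, third and fourth moments are often matched as well \cite{HKW03}. The adjustment can help on one integrand and hurt on another. Liu \cite{Liu25} proved that, for a normal vector $X$, centering or whitening $N$ independent samples gives an estimator of $\E[f(X)]$ with variance at most $A_NN^{-1}\Var[f(X)]$, where $A_N\to1$. Liu called this the asymptotic universal moment matching property and used it to characterize normal distributions. There the dimension $n$ and the integrand $f$ are fixed as $N$ grows. In a path dependent problem, however, $n$ is the number of assets times the number of time steps, and it may be comparable to $N$. One would then like a single constant $A_N$, close to $1$, that serves all integrands.

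Uniform guarantees of this type are known for other methods. Latin hypercube sampling has the constant $N/(N-1)$ in every dimension \cite{Ow97}, and a similar trade-off between balance and worst-case variance is studied for randomized experiments in \cite{HSSZ24}. Random rules that integrate polynomials exactly were studied in \cite{Hab69,GM98,MN18}. The spherical-radial rules of \cite{GM98} use unequal weights and antithetic pairs. The least squares rules of \cite{MN18} use unequal weights and at least as many points as there are moments. For the number of points needed by deterministic rules in high dimension, see \cite{DGS77,Dil25}. The earlier work closest to our lower bounds concerns linear programming bounds for spherical designs \cite{Lev92,CK07,BDHSS15}. In particular, the designs from which we build our schemes are known to minimize a large class of energies among configurations of the same size \emph{in the same dimension} \cite{CK07}. We need to compare them with configurations in all dimensions, and this requires an additional argument (Remark \ref{rem:lp}).

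Our main results are Theorems \ref{thm:two} and \ref{thm:three}. They show that, when $N$ is proportional to $n$ and $n\to\infty$, the property $A_N\to1$ can be achieved uniformly in $f$ for two moments, and cannot be achieved by any equal-weight scheme for three. Theorem \ref{thm:three} also gives the best third order constant at three values of $N/n$, and its asymptotic behaviour for large $N/n$.

We now fix the notation. After an affine change of variables we may assume that $X$ is a standard normal vector in $\R^n$. We write $H_l$ for the monic Hermite polynomials, $\varphi$ for the standard normal density on $\R$, and $y_+=\max(y,0)$.

\begin{defn}
A \emph{scheme} of size $N$ is a family $\tilde X=(\tilde X(1),\dots,\tilde X(N))$ of random vectors in $\R^n$, with an arbitrary joint law. Its estimator is
\[
\tilde I_N(f)=\frac1N\sum_{k=1}^Nf(\tilde X(k)).
\]
The scheme has \emph{order $m$} if $\tilde I_N(f)=\E[f(X)]$ a.s.\ for every polynomial $f$ of degree at most $m$. Its \emph{inflation factor} $A(\tilde X)$ is the least constant $A$ such that
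\begin{equation}\label{eq:A}
\E\big[(\tilde I_N(f)-\E[f(X)])^2\big]\le\frac AN\Var[f(X)]
\end{equation}
for every Borel function $f$ with $\E[f(X)^2]<\infty$. If there is no such constant, $A(\tilde X)=\infty$.
\end{defn}

\begin{defn}
For $\rho>0$, the \emph{optimal inflation factor} $\cA_m(\rho)$ is the infimum of $\limsup_{n\to\infty}A(\tilde X_n)$ over all sequences of schemes $\tilde X_n$ of order $m$ in $\R^n$ whose sizes satisfy $\limsup_{n\to\infty}N_n/n\le\rho$.
\end{defn}

The function $\cA_m$ is non-increasing. A diagonal choice of sequences shows that it is right-continuous.

\begin{rem}
We use the mean squared error because variance alone cannot rank arbitrary schemes: the $2n$ deterministic points $\pm\sqrt n\,e_i$ have order $3$ and variance zero. Our upper bounds are of course also bounds on the variance. The factor $A(\tilde X)$ does not change if $f$ is required to be smooth with compact support, as in \cite{Liu25}. Indeed, a bounded $f$ can be approximated by such functions in $L^2$ of the sum of the laws of $X,\tilde X(1),\dots,\tilde X(N)$, and a general $f$ is then reached by truncation and Fatou's lemma.
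\end{rem}

\begin{rem}\label{rem:one}
Every scheme has $A(\tilde X)\ge1$. To see this, divide $\R^n$ into $\ell$ cells of normal probability $1/\ell$, and let $\hat p_i$ be the fraction of samples in the $i$-th cell. Summing (\ref{eq:A}) over the indicators of the cells gives
\[
A\ge N\,\E\Big[\sum_i\hat p_i^2-\frac1\ell\Big]\ge1-\frac N\ell ,
\]
and we let $\ell\to\infty$. With symmetric cells, the same argument gives $A(\tilde X)\ge2$ for every scheme made of antithetic pairs $\pm x$.
\end{rem}

\section{Main results}

The results are stated here and proved in Sections \ref{sec:lower} and \ref{sec:upper}. The first says that two moments can be matched at no asymptotic cost.

\begin{thm}\label{thm:two}
$\cA_2(\rho)=1$ for every $\rho\ge1$. More specifically, as $n\to\infty$ there are schemes of order $2$ and size $N=(1+o(1))n$ such that
\begin{equation}\label{eq:two}
\begin{aligned}
\E\big[(\tilde I_N(f)-\E[f(X)])^2\big]\le\frac{1+o(1)}N\Big(&\Var[f(X)]-|\E[Xf(X)]|^2\\
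&-\frac12\mathrm{tr}\big[\E[(XX^\T-I)f(X)]^2\big]\Big)
\end{aligned}
\end{equation}
whenever $\E[f(X)^2]<\infty$. The term $o(1)$ does not depend on $f$.
\end{thm}

The bracket in (\ref{eq:two}) is the asymptotic variance found in \cite[Proposition 2.2]{Liu25}. The sample size is optimal to leading order, since the samples must span $\R^n$. The usual whitening scheme is far from having this property.

\begin{example}
Let $\tilde X$ be obtained by centering and whitening $N\ge n+2$ independent samples, as in \cite{Liu25}. It is classical that $|\tilde X(k)|^2/(N-1)$ has the beta distribution with parameters $n/2$ and $(N-1-n)/2$. Hence the integrand $f(x)=(|x|^2-n)^2$ is estimated with bias $-2n(n+2)/(N+1)$. Since $\Var[f(X)]=8n(n+6)$,
\[
A(\tilde X)\ge\frac{Nn(n+2)^2}{2(N+1)^2(n+6)}\sim\frac{n^2}{2N}.
\]
The inflation factor therefore diverges whenever $N=o(n^2)$.
\end{example}

For three moments, the usual device is to add antithetic pairs. By Remark \ref{rem:one} this costs a factor of at least $2$. The next theorem shows that the cost can be lowered but not removed.

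\begin{thm}\label{thm:three}
(i) A scheme of order $3$ has $N\ge2n$. For every $\rho\ge2$,
\[
\cA_3(\rho)\ge\frac{\rho}{\rho-1}.
\]

(ii) We have the exact values
\[
\cA_3(2)=2,\qquad \cA_3\Big(\frac{16}5\Big)=\frac{208}{125},\qquad \cA_3\Big(\frac{50}{11}\Big)=\frac{1850}{1331}.
\]

(iii) As $\rho\to\infty$, we have $\cA_3(\rho)=1+\rho^{-1}+o(\rho^{-1})$. Along the values $\rho=(q+1)^2/q$, where $q$ is a prime power,
\[
\cA_3(\rho)=1+\frac1{\rho-2}+O(\rho^{-3}).
\]
\end{thm}

Thus, if first $n\to\infty$ and then $\epsilon\to0$, a guarantee of inflation at most $1+\epsilon$ takes $(1+o(1))n$ samples for two moments and $(1+o(1))n/\epsilon$ samples for three.

Both theorems follow from three propositions. We call unit vectors $v_1,\dots,v_L\in\R^d$ a \emph{spherical $2$-design} if $\sum_iv_i=0$ and $\sum_iv_iv_i^\T=(L/d)I$, and a \emph{spherical $3$-design} if in addition $\sum_iv_i^{\otimes3}=0$; see \cite{DGS77}. We put
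\[
c_h=\frac1L\sum_{i,j=1}^L\ip{v_i}{v_j}^h=\frac1L\Big|\sum_{i=1}^Lv_i^{\otimes h}\Big|^2,\qquad h=0,1,2,\dots,
\]
with the convention $0^0=1$. The first proposition turns one fixed design into schemes in all high dimensions.

\begin{prop}\label{prop:upper}
Let $m\in\{2,3\}$. For every spherical $m$-design of $L$ points in $\R^d$,
\[
\cA_m(L/d)\le\max(c_3,c_4).
\]
\end{prop}

The second gives an obstruction at every odd order.

\begin{prop}\label{prop:odd}
Fix an integer $s\ge0$ and $\rho>1$. If $\tilde X_n$ are schemes of order $2s+1$ in $\R^n$ with $\limsup s!\,N_n/n^s\le\rho$, then
\[
\liminf_{n\to\infty}A(\tilde X_n)\ge\frac\rho{\rho-1}.
\]
\end{prop}

The third sharpens the case $s=1$. For real $r\ge1$, define
\begin{equation}\label{eq:curve}
\rho_r=\frac{r(r+3)^2}{r^2+3r+1},\qquad
\Lambda_r=\rho_r\,\frac{r^3+4r^2+5r+3}{(r^2+3r+1)^2}.
\end{equation}
In particular, $(\rho_1,\Lambda_1)=(16/5,\,208/125)$ and $(\rho_2,\Lambda_2)=(50/11,\,1850/1331)$.

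\begin{prop}\label{prop:lower}
Suppose that $r=1$, or that $r\ge2$ is real.

(i) In any dimension $d$, every spherical $3$-design with $L\le\rho_rd$ points satisfies $\sum_j\ip{v_i}{v_j}^4\ge\Lambda_r$ for each $i$.

(ii) If $\tilde X_n$ are schemes of order $3$ with $\limsup N_n/n\le\rho_r$, then $\liminf A(\tilde X_n)\ge\Lambda_r$. In particular, $\cA_3(\rho_r)\ge\Lambda_r$.
\end{prop}

\begin{rem}\label{rem:lp}
Consider a spherical $3$-design with $L>2$, and let $\kappa=L/d-1$. The inner products of one point with the others have power sums $L-1,-1,\kappa,-1$ in degrees $0,1,2,3$. The degree three linear programming bound \cite{Lev92,BDHSS15} uses these four numbers and gives
\[
\sum_j\ip{v_i}{v_j}^4\ge1+\frac1\kappa+\frac{(\kappa-1/\kappa)^2}{L-1-1/\kappa}.
\]
This is sharp for the Clebsch design ($d=5$) and the Higman--Sims design ($d=22$). But the last term vanishes as $d\to\infty$ with $L/d$ fixed, leaving only $16/11$ and $50/39$. Proposition \ref{prop:lower} shows that nothing is in fact gained by going to higher dimensions.
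\end{rem}

\section{Proof of main results: lower bounds}\label{sec:lower}

We first pass from a scheme to one of its realizations.

\begin{lem}\label{lem:reduce}
Fix an integer $s\ge0$ and $A<\infty$. Suppose that, for infinitely many $n$, we have schemes of order $2s+1$ with $N=O(n^s)$ and inflation factor at most $A$. For all large such $n$, there are deterministic points $x_1,\dots,x_N$ that form a scheme of order $2s+1$ and satisfy
\begin{equation}\label{eq:shell}
\big||x_k|^2-n\big|\le n^{3/4},\qquad1\le k\le N,
\end{equation}
and, with $e=x_1/|x_1|$,
\begin{equation}\label{eq:row}
\sum_{k=1}^N\ip e{x_k}^{2s+2}\le(A+o(1))\,n^{s+1}.
\end{equation}
\end{lem}

\begin{proof}
We use the standard chi-square estimate
\begin{equation}\label{eq:chi}
\mathbb P\big(\big||X|^2-n\big|>tn\big)\le2e^{-nt^2/8},\qquad0<t<1.
\end{equation}
Let $f$ be the indicator of $\{x:||x|^2-n|>n^{3/4}\}$, and let $p=\E[f(X)]\le2e^{-\sqrt n/8}$. If some sample violates (\ref{eq:shell}), then $\tilde I_N(f)-p\ge1/(2N)$ for large $n$. By (\ref{eq:A}) and Markov's inequality, this has probability at most $4NAp=o(1)$.

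Next, let $\ell=2s+2$ and consider the random tensor
\[
\Delta=\frac1N\sum_{k=1}^N\tilde X(k)^{\otimes\ell}-\E[X^{\otimes\ell}].
\]
For a multi-index $\beta$ with $|\beta|=\ell$, the polynomial $H_\beta(x)=\prod_iH_{\beta_i}(x_i)$ has mean $0$ and variance $\beta!$. It differs from $x^\beta$ by a polynomial of lower degree, so the scheme makes the same error on both. Therefore
\[
N\,\E[|\Delta|^2]=N\sum_{|\beta|=\ell}\frac{\ell!}{\beta!}\E[\tilde I_N(H_\beta)^2]\le A\,\ell!\binom{n+\ell-1}\ell=(A+o(1))n^\ell .
\]
It follows that some realization $x_1,\dots,x_N$ has order $2s+1$, satisfies (\ref{eq:shell}), and has $N|\Delta|^2\le(A+o(1))n^\ell$. Expanding $|\Delta|^2$ and using $\E[\ip xX^\ell]=(\ell-1)!!\,|x|^\ell$, we get
\[
\frac1N\sum_{j,k}\ip{x_j}{x_k}^\ell\le N|\Delta|^2+2(\ell-1)!!\sum_k|x_k|^\ell\le(A+o(1))n^\ell,
\]
because the last sum is $O(n^{2s+1})$. Choose $j$ for which the sum over $k$ is smallest, and relabel it as $1$. Dividing by $|x_1|^\ell=(1+o(1))n^{s+1}$ gives (\ref{eq:row}).
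\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:odd}]
Suppose that $A(\tilde X_n)\le A$ for infinitely many $n$. Take the points of Lemma \ref{lem:reduce}, and let $y_k=\ip e{x_k}$. For fixed $z>0$, let $P=H_{s+1}+z\sqrt n\,H_s$. The polynomial $P(y)^2-y^{2s+2}$ has degree at most $2s+1$, so its average over the $y_k$ equals its normal expectation. Hence
\[
P(y_1)^2\le\sum_kP(y_k)^2\le\sum_ky_k^{2s+2}+N\big[(s+1)!+z^2n\,s!\big].
\]
Since $y_1=(1+o(1))\sqrt n$, dividing by $n^{s+1}$ and letting $n\to\infty$ gives $(1+z)^2\le A+\rho z^2$. The choice $z=1/(\rho-1)$ yields $A\ge\rho/(\rho-1)$.
\end{proof}

This proof looks only at the projection of the points on one line. The next lemma uses the vanishing of mixed third moments, together with the fact that $j$ vectors span at most $j$ dimensions.

\begin{lem}\label{lem:rank}
Let $\rho>1$ and $0\le\delta\le1/2$. Suppose that $w_1,\dots,w_N\in\R^n$ satisfy
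\begin{equation}\label{eq:frame}
\sum_kw_k^{\otimes3}=0,\qquad\sum_kw_kw_k^\T\preceq\rho I,\qquad1-\delta\le|w_k|^2\le1 .
\end{equation}
Let $u\in\R^n$, $y_k=\ip u{w_k}$ and $\kappa_\delta=\rho/(1-\delta)-1$. Then, for every $\tau\ge0$,
\begin{equation}\label{eq:rank}
(1-\delta)\sum_k(-y_k-\kappa_\delta\tau)_+\le\sum_k(y_k-\tau)_+ .
\end{equation}
\end{lem}

\begin{proof}
Let $J=\{k:y_k<-\kappa_\delta\tau\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{w_k:k\in J\}$. The numbers $\pi_k=|\Pi w_k|^2$ lie in $[0,1]$, and $\pi_k\ge1-\delta$ for $k\in J$. Since $w\mapsto|\Pi w|^2\ip uw$ is a cubic form, $\sum_k\pi_ky_k=0$. Also $\sum_k\pi_k\le\rho\,\mathrm{tr}(\Pi)\le\rho|J|$. Therefore
\[
\begin{aligned}
0&=\sum_k\pi_k(y_k-\tau)+\tau\sum_k\pi_k\\
&\le(1-\delta)\sum_{k\in J}(y_k-\tau)+\sum_k(y_k-\tau)_++\rho\tau|J|\\
&=(1-\delta)\sum_{k\in J}(y_k+\kappa_\delta\tau)+\sum_k(y_k-\tau)_+,
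\end{aligned}
\]
which is (\ref{eq:rank}).
\end{proof}

We combine the inequalities (\ref{eq:rank}) by means of an auxiliary function, which plays the role of the interpolating polynomial in linear programming bounds. Its construction is a one-variable computation, given in Appendix \ref{app:one}.

\begin{lem}\label{lem:aux}
Let $r=1$ or $r\ge2$, and put $D=r^2+3r+1$ and $\kappa=\rho_r-1$. There are $b_2,b_3>0$ such that the functions
\[
g(y)=y^4+b_3y^3+b_2y^2,\qquad\psi(y)=\int_0^1(y-\tau)_+\,g''(\tau)\,d\tau,
\]
\[
F(y)=g(y)-\psi(y)+\kappa\,\psi(-y/\kappa)
\]
satisfy $F\ge0$ on $\R$ and $F(D)=\Lambda_rD^4+b_2\rho_rD^2$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We claim that any vectors satisfying (\ref{eq:frame}) with $\rho=\rho_r$ obey
\begin{equation}\label{eq:robust}
\sum_k\ip e{w_k}^4\ge\Lambda_r-C\delta,\qquad e=w_1/|w_1| .
\end{equation}
In this proof $C$ denotes constants depending only on $r$.

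Let $y_k=D\ip e{w_k}$. Then $\sum_ky_k^3=0$ and $\sum_ky_k^2\le\rho_rD^2$. Since $g''>0$ on $[0,1]$, we may integrate (\ref{eq:rank}) against $g''(\tau)\,d\tau$ to obtain
\[
(1-\delta)\sum_k\kappa_\delta\,\psi(-y_k/\kappa_\delta)\le\sum_k\psi(y_k).
\]
The function $\psi$ is continuously differentiable, with $|\psi(y)|\le Cy^2$ and $|\psi'(y)|\le C|y|$. So replacing $\delta$ by $0$ changes the $k$-th term on the left by at most $C\delta y_k^2$, and
\[
\sum_k\big[\kappa\,\psi(-y_k/\kappa)-\psi(y_k)\big]\le C\delta .
\]
As $F\ge0$ and $|y_1-D|\le D\delta$, we conclude that
\[
F(D)-C\delta\le F(y_1)\le\sum_kF(y_k)\le\sum_ky_k^4+b_2\rho_rD^2+C\delta .
\]
Inserting the value of $F(D)$ proves (\ref{eq:robust}).

Part (i) is the case $\delta=0$. For (ii), suppose that $A(\tilde X_n)\le A$ for infinitely many $n$. Take the points of Lemma \ref{lem:reduce} with $s=1$, and set
\[
\epsilon_n=\max\Big(n^{-1/4},\frac N{\rho_rn}-1\Big),\qquad w_k=\frac{x_k}{\sqrt{(1+\epsilon_n)n}} .
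\]
Then $\epsilon_n\to0$, and (\ref{eq:frame}) holds with $\delta=2\epsilon_n$. Comparing (\ref{eq:robust}) with (\ref{eq:row}) gives $A\ge\Lambda_r$.
\end{proof}

\section{Proof of main results: construction of schemes}\label{sec:upper}

Randomly rotated configurations are familiar from \cite{GM98}, and rotated simplices with independent random lengths are used in \cite{RCLW23}. Our difficulty lies in the lengths. Independent lengths destroy the moment equations. Giving all points of a design the same length inflates the variance of radial integrands by a factor equal to the number of points. We instead deform each copy of the design by a random \emph{linear} map. This keeps the odd moments equal to zero and leaves the lengths only weakly correlated. Several copies are then coupled so that the second moments are exact too.

Fix a spherical $m$-design $v_1,\dots,v_L\in\R^d$, and let $c=\max(c_3,c_4)$. Then $c_2=L/d$, and $0\le c_h\le c$ for all $h\ge3$. Fix also an integer $G\ge3$. Until further notice, $n$ tends to infinity through multiples of $(G-1)d$, implied constants may depend on $G$ and the design, and
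\[
M=GL,\qquad K=\frac n{(G-1)d},\qquad N=KM=\frac G{G-1}\cdot\frac Ld\cdot n .
\]
The scheme will consist of $K$ groups of $M$ points.

For $1\le a,b\le G$, let $S_{ab}=1$ if $a=b$ and $S_{ab}=-1/(G-1)$ otherwise. This is the Gram matrix of a regular simplex. The points of a group are indexed by pairs $\mu=(a,i)$ and $\nu=(b,j)$, where $1\le i,j\le L$. Define the positive semi-definite matrices
\[
T_{\mu\nu}=S_{ab}\ip{v_i}{v_j},\qquad\Gamma_{\mu\nu}=S_{ab}\ip{v_i}{v_j}^2,
\]
and, for integers $h,l\ge0$, the numbers
\[
\Theta_{h,l}=\frac1M\sum_{\mu,\nu}(T_{\mu\nu})^h(\Gamma_{\mu\nu})^l=\Big[1+(G-1)\Big(\frac{-1}{G-1}\Big)^{h+l}\Big]c_{h+2l}.
\]
Thus $\Theta_{0,3}>0$, $\Theta_{1,0}=\Theta_{0,1}=0$, and
\begin{equation}\label{eq:Theta}
\Theta_{0,0}=M,\qquad\Theta_{2,0}=\frac Nn,\qquad0\le\Theta_{h,l}\le\frac G{G-1}\,c\quad\text{for all other }(h,l).
\end{equation}

Let $Z_1^0,\dots,Z_G^0$ be independent symmetric $d\times d$ matrices whose entries on and above the diagonal are independent centered normal variables, with variance $1$ on the diagonal and $1/2$ off it. Let $\mathbb Q$ be the law of $Z=(Z_1,\dots,Z_G)$, where
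\[
Z_a=\sqrt{\frac G{G-1}}\Big(Z_a^0-\frac1G\sum_bZ_b^0\Big),
\]
and put $\xi_\mu=v_i^\T Z_av_i$ for $\mu=(a,i)$. Under $\mathbb Q$ we have $\sum_aZ_a=0$, and $(\xi_\mu)$ is a centered normal vector with covariance matrix $\Gamma$.

The variable $\xi_\mu$ will be the standardized squared length of a sample. Write $\xi(x)=(|x|^2-n)/\sqrt{2n}$, and let $p_n$ be the density of $\xi(X)$. The next lemma corrects $\mathbb Q$ for the skewness of $p_n$. It is proved in Appendix \ref{app:two}.

\begin{lem}\label{lem:tilt}
We have $p_n/\varphi\to1$ uniformly on $[-\log n,\log n]$. Moreover, for large $n$ there is a law $\mathbb Q_n$ for $Z$ with the following properties.

(i) $d\mathbb Q_n/d\mathbb Q\le1+o(1)$ everywhere, and $\mathbb Q_n$-a.s.\ every $Z_a$ has operator norm at most $\log n$.

(ii) The average $\tilde p_n$ of the densities of the $M$ variables $\xi_\mu$ under $\mathbb Q_n$ satisfies
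\[
\int\frac{(\tilde p_n-\varphi)^2}\varphi=O(n^{-1}),\qquad\int_{\{p_n>0\}}\frac{(\tilde p_n-p_n)^2}{p_n}=o(n^{-1}).
\]
\end{lem}

We now build one group.

\begin{lem}\label{lem:group}
Let $Z$ have law $\mathbb Q_n$, with $n$ large. There are vectors $y_\mu\in\R^{(G-1)d}$, measurable in $Z$, such that almost surely:

(i) $\sum_\mu y_\mu=0$ and $\sum_\mu y_\mu y_\mu^\T=NI$, and also $\sum_\mu y_\mu^{\otimes3}=0$ if $m=3$;

(ii) $|y_\mu|^2=n+\sqrt{2n}\,\xi_\mu$;

(iii) the cosine $t_{\mu\nu}$ of the angle between $y_\mu$ and $y_\nu$ is $T_{\mu\nu}+O(n^{-1/2}\log n)$, uniformly in $Z$, and it equals $T_{\mu\nu}$ when $|T_{\mu\nu}|=1$.
\end{lem}

\begin{proof}
We use the Naimark complement of a tight frame. Let $\sigma=nG/(G-1)$ and $W_a=nI+\sqrt{2n}\,Z_a$. For large $n$, the matrix $I-W_a/\sigma=G^{-1}I+O(n^{-1/2}\log n)$ is positive definite. Let $C_a$ be its positive square root, and let $C=[C_1\ \cdots\ C_G]$. Since $\sum_aZ_a=0$,
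\[
CC^\T=\sum_aC_a^2=(G-Gn/\sigma)I=I .
\]
Hence $I-C^\T C$ is an orthogonal projection of rank $(G-1)d$. The Gram--Schmidt process gives, measurably, a $(G-1)d\times Gd$ matrix $B=[B_1\ \cdots\ B_G]$ with
\[
B^\T B=\sigma(I-C^\T C),\qquad BB^\T=\sigma I .
\]
Set $y_{(a,i)}=B_av_i$. The assertions in (i) on odd moments hold for each $a$ separately, by linearity. The sum of second moments is $(L/d)BB^\T=NI$. Further, $B_a^\T B_a=W_a$, and $B_a^\T B_b=-\sigma C_aC_b$ for $a\ne b$. This gives (ii), and also
\[
B_a^\T B_b=n\big(S_{ab}I+O(n^{-1/2}\log n)\big),
\]
from which the estimate in (iii) follows. Finally, since $G\ge3$, the equality $|T_{\mu\nu}|=1$ forces $a=b$ and $v_j=\pm v_i$. Then $y_\nu=\pm y_\mu$ with the same sign.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Split $\R^n$ into $K$ orthogonal subspaces of dimension $(G-1)d$. Place in each an independent copy of the group of Lemma \ref{lem:group}. Apply to all $N$ points one independent Haar distributed orthogonal matrix $U$. By Lemma \ref{lem:group}(i), the resulting scheme $\tilde X$ has order $m$. We show that
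\begin{equation}\label{eq:goal}
A(\tilde X)\le\frac G{G-1}\,c+o(1).
\end{equation}

We first reduce (\ref{eq:goal}) to functions of one variable. We may assume that $\E[f(X)]=0$. Let $Y_{h,j}$ be an orthonormal basis of real spherical harmonics for the uniform probability measure on the unit sphere of $\R^n$, where $h$ is the degree. Expand
\[
f(x)=\sum_{h,j}u_{h,j}(\xi(x))\,Y_{h,j}(x/|x|).
\]
Then $\Var[f(X)]=\sum_{h,j}\int u_{h,j}^2\,p_n$, and the coefficient of degree $0$ has mean zero under $p_n$. Each sample is rotation invariant. By Lemma \ref{lem:tilt} and Lemma \ref{lem:group}(ii), its law has a bounded density with respect to the law of $X$. Both sides of (\ref{eq:A}) are therefore continuous in $f\in L^2$, and it suffices to treat finite expansions.

Let $P_h$ be the Gegenbauer polynomial for dimension $n$, normalized by $P_h(1)=1$. For unit vectors $\omega,\omega'$, the Funk--Hecke formula gives
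\[
\E[Y_{h,j}(U\omega)Y_{h',j'}(U\omega')]=\delta_{hh'}\delta_{jj'}P_h(\ip\omega{\omega'}).
\]
Before the rotation, different groups are independent and orthogonal. Hence $N\,\E[\tilde I_N(f)^2]=\sum_{h,j}V_h(u_{h,j})$, where
\begin{equation}\label{eq:V}
V_h(u)=\frac1M\sum_{\mu,\nu}\E_{\mathbb Q_n}\big[P_h(t_{\mu\nu})u(\xi_\mu)u(\xi_\nu)\big]+(N-M)P_h(0)\,\bar u^2,\qquad\bar u=\int u\,\tilde p_n .
\end{equation}
It remains to bound $V_h(u)$ by the right side of (\ref{eq:goal}) when $\int u^2p_n=1$, assuming also $\int u\,p_n=0$ if $h=0$. All error terms below are uniform in $h$ and $u$.

We next compare $P_h$ with a power. Laplace's integral formula \cite[Chapter 2]{AH12} reads
\[
P_h(t)=\E\big[(t+\mathrm i\sqrt{1-t^2}\,\zeta)^h\big],
\]
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{n-1}$. In particular,
\begin{equation}\label{eq:P0}
P_0(0)=1,\qquad P_2(0)=-\frac1{n-1},\qquad|P_h(0)|\le\E[\zeta^4]=\frac3{n^2-1}\quad(h\ne0,2).
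\end{equation}
For complex $|z|\le1$ and real $|t_0|<1$, factoring $z^h-t_0^h$ gives $|z^h-t_0^h|\le|z-t_0|/(1-|t_0|)$. Consequently
\[
\sup_h|P_h(t)-t_0^h|\le\frac{|t-t_0|+(n-1)^{-1/2}}{1-|t_0|}.
\]
Since also $P_h(\pm1)=(\pm1)^h$, Lemma \ref{lem:group}(iii) shows that $P_h(t_{\mu\nu})=(T_{\mu\nu})^h+o(1)$ uniformly.

Let $u^*$ equal $u$ on $[-\log n,\log n]$ and $0$ elsewhere. By Lemma \ref{lem:tilt}(i), replacing $u$ by $u^*$ changes nothing in (\ref{eq:V}). Write $u^*=\sum_l\hat u_lH_l/\sqrt{l!}$ in $L^2(\varphi)$. Lemma \ref{lem:tilt} and the Cauchy--Schwarz inequality give
\[
\sum_l\hat u_l^2\le1+o(1),\qquad\E_{\mathbb Q_n}[u^*(\xi_\mu)^2]\le1+o(1),\qquad\bar u=\hat u_0+o(1).
\]
So the first term of (\ref{eq:V}) equals
\[
\frac1M\,\E_{\mathbb Q_n}\Big[\sum_{\mu,\nu}(T_{\mu\nu})^hu^*(\xi_\mu)u^*(\xi_\nu)\Big]+o(1).
\]
The sum in brackets is non-negative by the Schur product theorem. We may therefore bound its expectation under $\mathbb Q_n$ by $1+o(1)$ times its expectation under $\mathbb Q$. Mehler's formula gives $\E_{\mathbb Q}[u^*(\xi_\mu)u^*(\xi_\nu)]=\sum_l(\Gamma_{\mu\nu})^l\hat u_l^2$. Since $0\le\Theta_{h,l}\le M$, we obtain
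\[
V_h(u)\le\sum_{l\ge0}\Theta_{h,l}\,\hat u_l^2+(N-M)P_h(0)\,\bar u^2+o(1).
\]

We now apply (\ref{eq:Theta}) and (\ref{eq:P0}). If $h\ne0,2$, the term containing $\bar u$ is $O(n^{-1})$, and every $\Theta_{h,l}$ is at most $cG/(G-1)$. If $h=2$, the only exceptional coefficient is $\Theta_{2,0}$. It is cancelled by the negative correlation between groups:
\[
\frac Nn\,\hat u_0^2-\frac{N-M}{n-1}\,\bar u^2=o(1).
\]
If $h=0$, then $\bar u=\int u\,(\tilde p_n-p_n)$, so $\bar u^2=o(n^{-1})$ by Lemma \ref{lem:tilt}(ii). Hence $M\hat u_0^2+(N-M)\bar u^2=o(1)$. This proves (\ref{eq:goal}) in all cases.

For an arbitrary large $n$, construct the scheme in the next dimension divisible by $(G-1)d$ and delete the extra coordinates. This preserves the order and does not increase the inflation factor. Thus
\[
\cA_m\Big(\frac G{G-1}\cdot\frac Ld\Big)\le\frac G{G-1}\,c .
\]
Letting $G\to\infty$ and using the right-continuity of $\cA_m$ completes the proof.
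\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The $d+1$ vertices of a regular simplex in $\R^d$ form a spherical $2$-design with $c_3=1-d^{-2}$ and $c_4=1+d^{-3}$. Hence $\cA_2(1+1/d)\le1+d^{-3}$. By right-continuity, monotonicity and Remark \ref{rem:one}, $\cA_2(\rho)=1$ for $\rho\ge1$. A diagonal choice gives one sequence of schemes with $N/n\to1$ and $A(\tilde X_n)\to1$. To get (\ref{eq:two}), apply (\ref{eq:A}) to $f$ minus its orthogonal projection onto the polynomials of degree at most $2$. The error is unchanged, and the variance becomes the bracket in (\ref{eq:two}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
(i) Take a realization $x_1,\dots,x_N$ of order $3$. The average of $|x_k|^2$ is $n$, so we may assume $|x_1|^2\ge n$. With $y_k=\ip{x_1}{x_k}/|x_1|$,
\[
|x_1|^3=-\sum_{k\ge2}y_k^3\le\Big(\sum_{k\ge2}y_k^2\Big)^{3/2}=(N-|x_1|^2)^{3/2}.
\]
This gives the classical bound $N\ge2n$. The bound on $\cA_3$ is Proposition \ref{prop:odd} with $s=1$.

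(ii) The pair $\pm1\in\R$ is a spherical $3$-design with $c_4=2$. Together with (i) and Proposition \ref{prop:upper}, this gives $\cA_3(2)=2$.

Suppose next that a spherical $3$-design has just two inner products $t_1,t_2$ between distinct points. Summing $t(t-1)(t-t_1)(t-t_2)=0$ over all pairs and using $c_1=c_3=0$ gives
\[
c_4=-\frac Ld\,(t_1+t_2+t_1t_2).
\]
The following spherical $3$-designs of this kind exist \cite[Table 1]{CK07}. The last family is due to Cameron, Goethals and Seidel \cite{CGS78}. It comes from generalized quadrangles of order $(q,q^2)$ and exists for every prime power $q$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c}
\text{design}&d&L&t_1,\ t_2&c_4\\\hline
\text{Clebsch}&5&16&-3/5,\ 1/5&208/125\\
\text{Higman--Sims}&22&100&-4/11,\ 1/11&1850/1331\\
\text{quadrangle}&q(q^2-q+1)&(q+1)(q^3+1)&-1/q,\ 1/q^2&(1+q^{-1})(1+q^{-3})
\end{array}
\]
The first two rows have $(L/d,c_4)=(\rho_r,\Lambda_r)$ with $r=1,2$. Propositions \ref{prop:upper} and \ref{prop:lower} now give the other two values.

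(iii) The last row has $L/d=(q+1)^2/q=q+2+q^{-1}$. Hence
\begin{equation}\label{eq:GQ}
\cA_3(q+2+q^{-1})\le(1+q^{-1})(1+q^{-3}).
\end{equation}
For large $\rho$, let $q$ be the largest prime not exceeding $\rho-3$. By the prime number theorem, $q/\rho\to1$. Monotonicity and (\ref{eq:GQ}) give $\cA_3(\rho)\le1+\rho^{-1}+o(\rho^{-1})$, and (i) gives the reverse inequality.

At $\rho=q+2+q^{-1}$, the right side of (\ref{eq:GQ}) is $1+(\rho-2)^{-1}+O(\rho^{-3})$. On the other hand, by continuity every $\rho\ge50/11$ equals $\rho_r$ for some $r\ge2$. Expanding (\ref{eq:curve}) gives $\rho_r=r+3+O(r^{-1})$ and
\[
\Lambda_r=1+r^{-1}-r^{-2}+O(r^{-3})=1+(\rho_r-2)^{-1}+O(\rho_r^{-3}).
\]
Proposition \ref{prop:lower} completes the proof.
\end{proof}

\section{Numerical values}

Table \ref{tab} evaluates our bounds on $\cA_3(\rho)$ at the ratios $\rho=L/d$ of several spherical $3$-designs. The entries come from the formulae above, not from simulation. In the column $\Lambda_r$, the parameter $r$ solves $\rho_r=\rho$. Lower bounds are rounded down and upper bounds are rounded up.

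\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Design&$\rho$&Lower: $\rho/(\rho-1)$&Lower: $\Lambda_r$&Upper: $c_4$\\\hline
Antithetic pair&$2$&$2$&--&$2$\\
Regular pentagon&$5/2$&$1.666$&--&$1.875$\\
Clebsch&$16/5$&$1.454$&$1.664$&$1.664$\\
Higman--Sims&$50/11$&$1.282$&$1850/1331$&$1850/1331$\\
Quadrangle, $q=5$&$36/5$&$1.161$&$1.195$&$1.210$\\
Quadrangle, $q=9$&$100/9$&$1.098$&$1.110$&$1.113$\\\hline
\end{tabular}
\caption{Bounds on the optimal third order inflation factor. Here $1850/1331\approx1.390$.}
\label{tab}
\end{table}

\section{Conclusions}

We considered equal-weight moment matching for normal distributions, with the sample size proportional to a growing dimension. In this regime the second order guarantee of \cite{Liu25} can be made uniform in the integrand, provided whitening is replaced by a different scheme (Theorem \ref{thm:two}). No scheme extends it to third order. The unavoidable loss is now known exactly at three sample ratios, and asymptotically for large ratios (Theorem \ref{thm:three}).

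Our constructions are asymptotic, and we have not optimized their rate of convergence in $n$. The exact value of $\cA_3(\rho)$ at other ratios remains open; in particular, we do not know whether the pentagon is optimal at $\rho=5/2$. We also leave open the effect of unequal weights, and whether Proposition \ref{prop:odd} is sharp for orders five and higher.

\appendix

\section{Appendix 1}\label{app:one}

\begin{proof}[Proof of Lemma \ref{lem:aux}]
Put $\alpha=r+2$. Then $D=\alpha^2-\alpha-1$ and $\kappa=\alpha-(\alpha+1)/D<\alpha$. Define
\begin{equation}\label{eq:theta}
\theta=\frac{\alpha^4+2\alpha^3+\kappa(1+2\alpha)}{2\,[\alpha^3+3\alpha^2-\kappa(1+3\alpha)]},
\end{equation}
and
\[
b_3=\tfrac43(\alpha+\theta-1),\qquad b_2=2(\alpha\theta-\alpha-\theta),\qquad\lambda=4\alpha\theta .
\]
The quartic $\Phi(y)=g(y)-\lambda y$ satisfies
\[
\Phi'(y)=4(y+\alpha)(y+\theta)(y-1),
\]
\[
3\Phi(-\alpha)=2\theta(\alpha^3+3\alpha^2)-\alpha^4-2\alpha^3,\qquad3\Phi(1)=-(1+2\alpha)-2\theta(1+3\alpha).
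\]
Thus (\ref{eq:theta}) says exactly that $\Phi(-\alpha)+\kappa\Phi(1)=0$.

We first locate $\theta$. If $r=1$, then
\[
\alpha=3,\qquad\kappa=\frac{11}5,\qquad\theta=\frac{47}{20},\qquad b_3=\frac{29}5,\qquad b_2=\frac{17}5 .
\]
If $r\ge2$, then $\alpha\ge4$ and $(\alpha+1)/D\le5/11$. The right side of (\ref{eq:theta}) increases with $\kappa\in[0,\alpha]$. Its values at the two endpoints give
\[
\frac{12}7\le\frac{\alpha(\alpha+2)}{2(\alpha+3)}\le\theta\le\frac{\alpha^2+\alpha+1}{2(\alpha-1)}\le\frac{\alpha+3}2\le\alpha-\frac12\le\kappa .
\]
In particular $b_2/2=(\alpha-1)(\theta-1)-1>0$. In both cases, therefore, $b_2,b_3>0$ and $0<\theta<\alpha$. The function $\Phi$ decreases on $(-\infty,-\alpha]$, increases on $[-\alpha,-\theta]$, decreases on $[-\theta,1]$, and increases on $[1,\infty)$.

We have $\psi=0$ on $(-\infty,0]$ and $\psi=g$ on $[0,1]$. Since $g'(1)=\lambda$, we also have $\psi(y)=\Phi(1)+\lambda y$ for $y\ge1$. Hence the continuously differentiable function $F$ is given by
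\[
F(y)=\begin{cases}
\Phi(y)-\Phi(1),&y\ge1,\\
0,&0\le y\le1,\\
(1+\kappa^{-1})\,y^2R(-y),&-\kappa\le y\le0,\\
\Phi(y)-\Phi(-\alpha),&y\le-\kappa,
\end{cases}
\]
where $R$ is the convex quadratic
\[
R(z)=(1-\kappa^{-1}+\kappa^{-2})z^2-b_3(1-\kappa^{-1})z+b_2 .
\]
The first two lines show that $F\ge0$ on $[0,\infty)$.

Suppose that $r\ge2$. Then $-\kappa\in[-\alpha,-\theta]$, so $F\ge0$ on $(-\infty,-\kappa]$ and $F'(-\kappa)\ge0$. By the third line, $R(\kappa)\ge0$ and $2\kappa R(\kappa)+\kappa^2R'(\kappa)\le0$. Hence $R'(\kappa)\le0$, and convexity gives $R\ge0$ on $[0,\kappa]$. So $F\ge0$ everywhere.

Suppose that $r=1$. Then
\[
R(z)=\frac{91}{121}z^2-\frac{174}{55}z+\frac{17}5
\]
has discriminant $-664/3025<0$, so $F\ge0$ on $[-\kappa,0]$. On $[-\theta,-\kappa]$ the function $F$ decreases, so $F\ge F(-\kappa)\ge0$ there. On $(-\infty,-\theta]$ its minimum is $F(-\alpha)=0$. Again $F\ge0$ everywhere.

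To evaluate $F(D)$, consider the measure $\omega$ with masses
\[
1\ \text{ at }D,\qquad(\alpha-2)D\ \text{ at }-\alpha,\qquad(\alpha^2-2\alpha-1)D\ \text{ at }1 .
\]
For $r=1,2$ it records the inner products in the Clebsch and Higman--Sims designs, multiplied by $D$. For every $r$, expansion in $\alpha$ shows that
\[
\int y\,d\omega=\int y^3d\omega=0,\qquad\int y^2d\omega=D(\alpha^3-3\alpha-2)=\rho_rD^2,\qquad\omega(\{1,D\})=\kappa\,\omega(\{-\alpha\}).
\]
Integrating the polynomial $y(y-D)(y+\alpha)(y-1)$, which vanishes on the support of $\omega$, gives
\[
\int y^4d\omega=[(\alpha-1)D+\alpha]\,\rho_rD^2=\Lambda_rD^4 .
\]
Since $D\ge1$ and $\alpha/\kappa\ge1$, the formula for $\psi$ on $[1,\infty)$ gives
\[
\int\big[\psi(y)-\kappa\psi(-y/\kappa)\big]d\omega=\lambda\int y\,d\omega+\Phi(1)\big[\omega(\{1,D\})-\kappa\,\omega(\{-\alpha\})\big]=0 .
\]
Finally, $F(1)=F(-\alpha)=0$. Therefore $F(D)=\int F\,d\omega=\int g\,d\omega=\Lambda_rD^4+b_2\rho_rD^2$.
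\end{proof}

\section{Appendix 2}\label{app:two}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Let $k=n/2$ and $\eta=1/(3\sqrt k)$. The variable $k+\sqrt k\,\xi(X)=|X|^2/2$ has the gamma distribution with shape $k$. By Stirling's formula, for $|y|\le\log n$,
\[
\begin{aligned}
\log p_n(y)&=-\tfrac12\log(2\pi)+(k-1)\log(1+y/\sqrt k)-\sqrt k\,y+O(n^{-1})\\
&=\log\varphi(y)+\eta H_3(y)+O(n^{-1}\log^4n).
\end{aligned}
\]
Hence, uniformly on this interval,
\begin{equation}\label{eq:edge}
p_n=\varphi\,\big[1+\eta H_3+O(n^{-1}\log^6n)\big].
\end{equation}
This proves the first assertion.

Let $\Omega$ be the event that every $Z_a$ has operator norm at most $\log n$, and define
\[
w=1+\frac\eta{\Theta_{0,3}}\sum_\mu H_3(\xi_\mu),\qquad d\mathbb Q_n=\frac{w\,\mathbf 1_\Omega}{\E_{\mathbb Q}[w\mathbf 1_\Omega]}\,d\mathbb Q .
\]
On $\Omega$ we have $|\xi_\mu|\le\log n$, so $w=1+O(n^{-1/2}\log^3n)$ is positive for large $n$. As $\mathbb Q$ is a fixed finite-dimensional normal law, $\mathbb Q(\Omega^c)$ decays faster than any power of $n$, and $w$ is bounded in $L^4(\mathbb Q)$. Thus $\|w\mathbf 1_{\Omega^c}\|_{L^2(\mathbb Q)}=O(n^{-2})$. Since $\E_{\mathbb Q}[w]=1$, the normalizing constant is $1+O(n^{-2})$. This proves (i), and shows that
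\begin{equation}\label{eq:w}
\Big\|\frac{d\mathbb Q_n}{d\mathbb Q}-w\Big\|_{L^2(\mathbb Q)}=O(n^{-2}).
\end{equation}

Under $\mathbb Q_n$, the density of $\xi_\mu$ at $y$ is $\varphi(y)\,\E_{\mathbb Q}[d\mathbb Q_n/d\mathbb Q\mid\xi_\mu=y]$. We have $\E_{\mathbb Q}[H_3(\xi_\nu)\mid\xi_\mu=y]=(\Gamma_{\mu\nu})^3H_3(y)$. By the definition of $\Theta_{0,3}$,
\[
\frac1M\sum_\mu\E_{\mathbb Q}[w\mid\xi_\mu=y]=1+\eta H_3(y).
\]
Conditional expectation is a contraction in $L^2$, so (\ref{eq:w}) gives
\[
\tilde p_n=\varphi\,(1+\eta H_3+\varepsilon_n),\qquad\|\varepsilon_n\|_{L^2(\varphi)}=O(n^{-2}).
\]
The first estimate in (ii) follows. For the second, note that $\tilde p_n$ vanishes outside $[-\log n,\log n]$. Using (\ref{eq:edge}) inside this interval and (\ref{eq:chi}) outside it, we obtain
\[
\int_{\{p_n>0\}}\frac{(\tilde p_n-p_n)^2}{p_n}\le O(n^{-2}\log^{12}n)+2e^{-(\log n)^2/4}=o(n^{-1}).\qedhere
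\]
\end{proof}

\end{document}
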